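# The Rank-One DC Penalty Sorts Binary Points by Their Objective Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Qian and Pan minimize a possibly nonsmooth loss $F$ over $\{-1,1\}^n$ by placing the variable in the first row of a correlation matrix $X$ and adding the difference-of-convex (DC) penalty $\rho(\|X\|_*-\|X\|)$. In the range of $\rho$ where this penalty is known to be exact, all $2^n$ binary points are local minimizers. We ask in what order they become local minimizers as $\rho$ grows.

We compute the entry threshold of every binary point for every convex loss. For homogeneous losses of degree one or two, it is proportional to the objective value up to a dimension-free error. If $F=N^2$ for an $L$-Lipschitz seminorm $N$, then at the least exact parameter every binary local minimizer is within $\frac54L^2$ of the optimum, and this constant is sharp. If $F=N$ and the optimal value is at least $2L$, the least exact parameter equals the optimal value. Comparable guarantees hold, after rounding, for all local minimizers except those lying over the center of the cube. In contrast, separable penalties and the usual quadratic lift can have binary local minimizers with a gap of order $nL^2$ at every exact parameter.

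## I. Introduction

Let $f:\mathbb R^r\to\mathbb R$ be convex and possibly nonsmooth, let $A\in\mathbb R^{r\times n}$ with $n\ge2$, and let $b\in\mathbb R^r$. This paper concerns the problem
$$F^*:=\min_{x\in\{-1,1\}^n}F(x),\qquad F(x):=f(Ax-b).\tag{1}$$
Three instances will guide the discussion.

**Robust regression.** The loss $\|Ax-b\|_1$ is the main test case in [1]. It also underlies the compressed sensing and hashing models treated there.

**Binary least squares.** The loss $\|Ax-b\|_2^2$ arises in symbol detection.

**Ising energies.** On binary points, any quadratic form $x^\top Jx$ differs by a constant from $x^\top(J+\kappa I)x$, which is a squared norm for large $\kappa$.

Put $p=n+1$, index matrices from $0$ to $n$, and let $\Omega=\{X\succeq0:\operatorname{diag}(X)=e\}$. Write $x(X)=(X_{01},\dots,X_{0n})^\top$. Xiao, Qian and Pan [1] replace (1) by
$$\min_{X\in\Omega}\ \Phi_\rho(X):=F(x(X))+\rho\,g(X),\qquad g(X):=\|X\|_*-\|X\|=p-\|X\|.\tag{2}$$
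Their algorithm increases $\rho$ and works with a smoothed version of the factorized model
$$\min_{V\in\mathcal S}\ \Phi_\rho(V^\top V),\tag{3}$$
where $\mathcal S$ is the set of $m\times p$ matrices with unit columns.

Once $\rho$ exceeds the known exactness bound, every binary point is a strict local minimizer of (2), so local optimality says nothing about quality. This raises two questions. *In what order do the binary points become local minimizers? Which of them have already done so when the penalty first becomes exact?*

### A. Related Work

The exactness bound used in [1] is $\rho^*=(1+2p)L_f$, where $L_f$ is a Lipschitz constant of the lifted loss. It is due to Bi and Pan [2]. Qian and Pan [3, Prop. 1] proved that all feasible points are strict local minimizers for $\rho>\rho^*$. They also remarked that a feasible point need not be stationary for a given $\rho$ [3, Remark 3]. The gap estimate in [1, Thm. 2] concerns the output of the algorithm and contains the term $\rho(p-1)$. These results do not locate the least exact parameter or describe the local minimizers near it.

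Exact penalties on the cube go back to Raghavachari [4]. Recent constructions make all local minimizers binary [5], or match them with the one-flip local optima of an Ising problem [6]. Neither property implies near-optimality. Local binarization under the substitution $x=\cos\theta$ is studied in [7].

The closest work concerns oscillator Ising machines, whose coupling energy is linear in $X$. Erementchouk, Shukla and Mazumder [8] identified the stability threshold of a spin configuration as the largest eigenvalue of a signed Laplacian. Our Theorem 1 is a nonsmooth counterpart of their formula. In their experiments, a ground state was the first to become stable on only about a fifth of the instances. Allibhoy, Montanari, Pasqualetti and Motter [9] proved that ground states come first in frustration-free networks, and obtained an averaged relation between energy and stability for random networks. For model (2), we obtain an ordering that holds instance by instance.

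Two older ideas are also relevant. The operating principle of coherent Ising machines is that states of equal amplitude appear in order of energy, an order that unequal amplitudes can spoil [10], [11]. The concentration of a hard problem at the origin of a homogeneous function is familiar from complexity theory [12], [13].

### B. Contributions

First, we give an exact formula for the parameter $\rho(s)$ at which a binary point $s$ becomes a local minimizer. Because the loss reads only the first row of $X$, the relevant Laplacian is that of a star. The weighted degree of its hub is $\frac12\langle\xi,s\rangle$ with $\xi\in\partial F(s)$. For a homogeneous loss, Euler's identity turns this degree into a multiple of $F(s)$.

Second, we locate the least exact parameter $\rho_{\rm ex}$. For a squared $L$-Lipschitz seminorm we prove
$$F(s)\le\rho(s)\le F(s)+\tfrac54L^2,\qquad F^*\le\rho_{\rm ex}\le F^*+\tfrac54L^2,$$
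with the best possible constant. The penalty therefore becomes exact before any poor binary point is a local minimizer.

Third, we extend the guarantee to fractional local minimizers. The only exceptions lie over $x=0$, and for squared losses they disappear when the unused entries of $X$ are eliminated. Homogenization carries this conclusion to every convex Lipschitz loss.

These results describe the landscape. They do not provide an efficient algorithm, and Proposition 3 identifies an obstruction.

### C. Organization

Section II fixes notation and states a rounding lemma. Section III eliminates the matrix variable and homogenizes the loss. Section IV determines the thresholds, and Section V treats arbitrary local minimizers. Section VI gives examples and comparisons, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\lambda_1$ the largest eigenvalue, $e$ the all-ones vector, $e_j$ a coordinate vector, and $\circ$ the entrywise product. For $s\in\{-1,1\}^n$, put $\hat s=(1,s^\top)^\top$ and $X_s=\hat s\hat s^\top$. The matrices $X_s$ are exactly the zeros of $g$. We always take $\rho>0$.

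A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Every seminorm is a gauge. If $F=N^d$ for a gauge $N$ and $d\in\{1,2\}$, then Euler's identity reads $\langle\xi,x\rangle=dF(x)$ for all $\xi\in\partial F(x)$. Lipschitz constants $L>0$ refer to the Euclidean norm.

**Definition 1.** The *entry threshold* of $s$ and the *least exact parameter* are
$$\rho(s):=\inf\{\rho>0:X_s\text{ is a local minimizer of (2)}\},$$
$$\rho_{\rm ex}:=\inf\{\rho>0:\Phi_\rho\ge F^*\text{ on }\Omega\}.$$

Both defining properties persist as $\rho$ increases. For $\rho>\rho(s)$, the local minimizer $X_s$ is strict. For $\rho>\rho_{\rm ex}$, the global minimizers of (2) are exactly the $X_s$ with $s$ optimal. In particular, $\rho_{\rm ex}\ge\rho(s)$ for every optimal $s$.

Let $X=V^\top V\in\Omega$, where $V$ has columns $v_0,\dots,v_n$. Choose a unit leading eigenvector $q$ of $VV^\top$ with $t:=\langle v_0,q\rangle\ge0$, and set
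$$y_j=\langle v_j,q\rangle\ \ (1\le j\le n),\qquad \sigma=\sqrt{1-t^2},\qquad D=\Big(\sum_{j=1}^n(1-y_j^2)\Big)^{1/2}.$$
Then $g=g(X)=\sigma^2+D^2$. A *rounding* of $X$ is any $s\in\{-1,1\}^n$ with $s_jy_j\ge0$ for all $j$. This is the sign pattern of the rank-one projection used in [1]. By continuity of a simple eigenvector, all matrices near $X_s$ have rounding $s$.

**Lemma 1.** Let $s$ be a rounding of $X$ and let $x=x(X)$. Put $\nu=\sqrt{(1-D^2)_+}$ and $\omega=\sigma+tD/(1+\nu)$.

(i) We have $\|x-ty\|\le\sigma D$ and $\|x-ts\|\le D\omega$, and $\omega\le\sigma+D$.

(ii) If $g\le1$, then $s\circ x\ge0$, $\omega\le1$, and $(1-g)\omega^2\le\frac54g$.

(iii) If $g\le1$, then $p-\hat s^\top X\hat s/p\le g+g^2$.

(iv) Let $N$ be an $L$-Lipschitz gauge. If $g\le1$, $t>0$, and $N(x)^2\le\mu(1-g)$ with $\mu\ge0$, then $N(s)^2\le\mu+L^2\omega^2$.

## III. Reformulation

The entries of $X$ that the loss does not read can be minimized out in closed form.

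**Proposition 1.** For $x\in[-1,1]^n$, the minimum of $g(X)$ over $X\in\Omega$ with $x(X)=x$ is
$$G(x)=\frac p2-\frac12\sqrt{\big(1-n+2\|x\|^2\big)^2+4\Big(\sum_{j=1}^n|x_j|\sqrt{1-x_j^2}\Big)^2}.$$
For every binary $s$ with $s\circ x\ge0$, the minimum is attained at a matrix of rank at most two that has $s$ as a rounding. Moreover, $G(0)=1$, and $G(\tau s)\le1-\tau^2$ for all binary $s$ and $\tau\in[0,1]$.

We call
$$\min_{x\in[-1,1]^n}F(x)+\rho\,G(x)\tag{4}$$
the *reduced model*. It has the same optimal value as (2), and as (3) for every $m\ge2$. An optimal completion of a local minimizer of (4) is a local minimizer of (2). A square factor of a local minimizer of (2) is a local minimizer of (3) with $m=p$.

Several results below assume homogeneity. The next proposition obtains it at the cost of extra variables.

**Proposition 2.** Let $F$ be convex and $L$-Lipschitz on $\mathbb R^n$, and let $k\ge n$. Add a constant to $F$ so that $F(0)=M:=2L\sqrt k$. Let $K$ be the set of pairs $(\xi,c)$ with $c\ge0$ and $\langle\xi,\cdot\rangle+c\le F$. For $z\in\mathbb R^k$ with mean $\bar z$, define
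$$\widetilde N(x,z)=\max_{(\xi,c)\in K}\big(\langle\xi,x\rangle+c\bar z\big)_++M\big(\|z\|_1/k-\bar z\big).$$
Then $\widetilde N$ is a $\sqrt{17}L$-Lipschitz gauge, and all binary $s,z$ satisfy
$$\widetilde N(s,z)\ge\widetilde N(s,e)=F(s)\ge L\sqrt k .$$

## IV. Threshold Analysis

For $a\in\mathbb R^n$, let
$$\mathcal L(a)=\sum_{j=1}^na_j(e_0-e_j)(e_0-e_j)^\top$$
be the Laplacian of the star with hub $0$ and edge weights $a_j$.

**Theorem 1.** For every convex $F$ and every binary $s$,
$$\rho(s)=\min_{\xi\in\partial F(s)}\lambda_1\big(\mathcal L(\tfrac12s\circ\xi)\big).\tag{5}$$
The same threshold governs (3) for every $m\ge2$. That is, the factors of $X_s$ are local minimizers if $\rho>\rho(s)$, and are not if $\rho<\rho(s)$.

The Rayleigh quotient of $\mathcal L(a)$ at $(n,-1,\dots,-1)^\top$ is $\frac pn\sum_ja_j$. Hence
$$\rho(s)\ge\frac p{2n}\min_{\xi\in\partial F(s)}\langle\xi,s\rangle.\tag{6}$$
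The next two theorems show that this bound is nearly attained, and they locate $\rho_{\rm ex}$.

**Theorem 2.** Let $F=N^2$, where $N$ is an $L$-Lipschitz gauge.

(i) For every binary $s$,
$$\tfrac pnF(s)\le\rho(s)\le F(s)+\tfrac54L^2,\qquad \tfrac pnF^*\le\rho_{\rm ex}\le F^*+\tfrac54L^2 .$$

(ii) If $\rho\le\rho_{\rm ex}+\varepsilon$ and $X_s$ is a local minimizer of (2), then $F(s)\le F^*+\frac54L^2+\varepsilon$.

(iii) The constant $\frac54$ cannot be reduced in any of these three upper bounds, even when $N$ is a norm.

(iv) If $F(x)=\|Ax\|^2$, then $\rho_{\rm ex}\le F^*+\|A\|^2$, with equality for $A=I$.

**Theorem 3.** Let $f$ be a gauge, let $F(x)=f(Ax-b)$ be $L$-Lipschitz, and put $\beta=\max\{f(b),f(-b)\}$. Then, for every binary $s$,
$$F(s)-\beta\le2\rho(s)\le F(s)+\beta+2L,\qquad F^*-\beta\le\rho_{\rm ex}\le F^*+\beta+2L .$$
If $b=0$ and $F^*\ge2L$, then $\rho_{\rm ex}=F^*$.

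In the last case, take $\rho=\rho_{\rm ex}$. All binary local minimizers then have value at most $2F^*$, and all binary points of value below $2F^*-2L$ are local minimizers. By Theorem 2, squaring the loss removes this factor of two, without changing the solutions of (1).

## V. Landscape Analysis

We now allow fractional local minimizers. The following lemma comes from a second variation along a curve that rescales $x$ and $t$ together. A homogeneous loss is smooth along this curve, so $F$ need not be differentiable.

**Lemma 2.** Let $F=N^d$ for a gauge $N$ and $d\in\{1,2\}$. Let $m\ge3$, and let $V$ be a local minimizer of (3) with $x=x(V^\top V)\ne0$. Then $t>0$, and some $\xi\in\partial F(x)$ satisfies
$$\frac d2F(x)\le\rho(1-g)+\frac{5t^2\|\xi\|^2}{4\rho}.\tag{7}$$
If $g\le1$, the last term can be omitted.

**Theorem 4.** Let $N$ be an $L$-Lipschitz gauge. Let $X$ be a local minimizer of (2), or let $X=V^\top V$ for a local minimizer $V$ of (3) with $m\ge3$. Suppose that $x(X)\neq0$, and let $s$ be any rounding of $X$.

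(i) If $F=N^2$ and $\rho\ge5L^2$, then $g(X)\le1$ and $F(s)\le\rho+L^2$. The coefficient of $L^2$ in the last bound is sharp.

(ii) If $F=N$ and $\rho\ge2L$, then $F(s)\le2\rho$.

The excluded local minimizers can be described as well. Let $Z_s$ be the block diagonal matrix with blocks $1$ and $ss^\top$.

**Proposition 3.** Let $F=N^2$ for an $L$-Lipschitz gauge $N$. Every local minimizer of (2) with $x(X)=0$ equals some $Z_s$. The matrix $Z_s$ is a local minimizer if $\min\{F(s),F(-s)\}>\rho+L^2$, and is not one if this minimum is below $\rho$.

A poor sign pattern thus survives in (2), but only over the center of the cube. The reduced model merges all the matrices $Z_s$ into one point, at which an optimal sign pattern is a descent direction as soon as $\rho>F^*$.

**Corollary 1.** In the following statements, zero entries may be given either sign.

(i) Let $F=N^2$ for an $L$-Lipschitz gauge $N$, and let $\rho=F^*+5L^2$. Then $\rho>\rho_{\rm ex}$, and *every* local minimizer $x$ of (4) satisfies
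$$F(\operatorname{sign}x)\le F^*+6L^2 .$$

(ii) Let $F$ be any convex $L$-Lipschitz function, and let $k\ge n$. The reduced model for $\widetilde N^2$ has an exact parameter at which every local minimizer $(x,z)$ satisfies
$$F(\operatorname{sign}x)\le F^*+51L/\sqrt k .$$

These parameters depend on the unknown value $F^*$. Moreover, finding a descent direction at the origin remains a combinatorial task. The corollary is therefore consistent with the NP-hardness of (1).

## VI. Examples and Comparisons

### A. Randomly generated problems

The Gaussian benchmark of [1] is covered directly, without homogenization.

**Corollary 2.** Let $F(x)=\|Ax-b\|_1$, where $A$ and $b$ have independent standard normal entries and $r/n\to\alpha\in(0,\infty)$. With probability $1-e^{-\Omega(n)}$, we have $F^*=\Theta(n^{3/2})$ and, uniformly over all binary $s$,
$$\rho(s)=\big(\tfrac12+O(n^{-1/2})\big)F(s),\qquad\rho_{\rm ex}=\big(1+O(n^{-1/2})\big)F^* .$$
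On the same event, the earlier bound $(1+2p)L_f$ is of order at least $n^2$.

### B. Ising energies

For integer quadratic problems, a diagonal shift makes the ordering exact.

**Proposition 4.** Let $J\ne0$ be a symmetric integer matrix. Put $W=\sum_{i,j}|J_{ij}|$, $\kappa=4W(W+1)$, and $F(x)=x^\top(J+\kappa I)x$. For all binary $s$ and $u$,
$$s^\top Js<u^\top Ju\quad\Longrightarrow\quad\rho(s)<\rho(u).$$

For $m=2$, the objective of (3) is an energy of $p$ phases:
$$F\big((\cos(\theta_j-\theta_0))_{j=1}^n\big)+\frac\rho2\Big(p-\Big|\sum_{j=0}^n\exp(2\mathrm i\theta_j)\Big|\Big).$$
On every instance, frustrated or not, there is an interval of $\rho$ on which its binary local minimizers are exactly the ground states. This is the selection property examined in [8], [9]. The energy differs from theirs, and it may also have nonbinary local minimizers.

### C. Comparison with other exact penalties

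For $F(x)=x^\top Qx$, two standard alternatives to (2) are
$$\min_{x\in[-1,1]^n}F(x)+\rho\sum_{j=1}^n\pi(x_j),\qquad\quad\min_{X\in\Omega}\sum_{i,j=1}^nQ_{ij}X_{ij}+\rho\,g(X).\tag{8}$$
Here $\pi$ is any even function with $\pi(1)=0$ and a finite negative left derivative at $1$, such as $1-x^2$. The second model is the quadratic case of [3].

**Proposition 5.** Let $n$ be a multiple of $4$. Let $Q$ be block diagonal with $4\times4$ blocks $ee^\top+ww^\top$, where $w=(4,-3,2,-3)^\top$. Then $\|Q\|=38$, $F^*=n$, and $F(e)=4n$.

(i) In either model in (8), whenever the optimal binary points are global minimizers, the binary point $e$ is a strict local minimizer.

(ii) Model (2) is exact at $\rho=n+39$, and all its binary local minimizers then have value at most $n+39$.

At $\rho=0$, model (2) is merely the box relaxation, which is no stronger than the quadratic lift. Nevertheless, the first-row lift is the one that excludes poor binary points.

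## VII. Conclusion

For homogeneous losses, the first-row DC model admits binary points in the order of their objective values, up to dimension-free errors. For squared gauges it becomes exact while only near-optimal binary points are local minimizers. For $\rho\ge5L^2$, every local minimizer whose rounding has value above $\rho+L^2$ lies over the center of the cube.

We have not analyzed the iterates of the algorithm in [1]. Theorem 1 applies to its smoothed $\ell_1$ loss, but Theorem 4 does not, because that smoothing destroys homogeneity. It remains to understand which sign pattern the algorithm selects near the center.

## Appendix A: Proof of Lemma 1

(i) Decomposing $v_0$ and $v_j$ along $q$ and $q^\perp$ gives $|x_j-ty_j|\le\sigma(1-y_j^2)^{1/2}$. Hence $\|x-ty\|\le\sigma D$. Since $|y_j|\ge\nu$,
$$\|s-y\|\le\sum_j\frac{1-y_j^2}{1+|y_j|}\le\frac{D^2}{1+\nu}.$$
The triangle inequality gives $\|x-ts\|\le D\omega$. The bound on $\omega$ is immediate.

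(ii) If $g\le1$, then $\sigma\le\nu$ and $D\le t$. Thus $s_jx_j\ge t\nu-\sigma D\ge0$, and $\omega\le\sigma+t^2/(1+\sigma)=1$. By Cauchy–Schwarz, $\omega^2\le g\,(1+(1+\nu)^{-2})$. Since $1-g\le\nu^2\le1$,
$$(1-g)\omega^2\le g\Big(\nu^2+\frac{\nu^2}{(1+\nu)^2}\Big)\le\tfrac54g .$$

(iii) For $0\le j\le n$ we have $|\langle v_j,q\rangle|\ge\sqrt{1-g}$. Therefore
$$p-\langle V\hat s,q\rangle=\sum_{j=0}^n\big(1-|\langle v_j,q\rangle|\big)\le\frac g{1+\sqrt{1-g}}=:\gamma .$$
It follows that $\hat s^\top X\hat s\ge(p-\gamma)^2\ge p^2-2p\gamma$. Finally, $2\gamma=g+\gamma^2\le g+g^2$.

(iv) By (i), Cauchy–Schwarz, and the identity $1-g+D^2=t^2$,
$$tN(s)\le N(x)+L\omega D\le\sqrt\mu\sqrt{1-g}+L\omega D\le t\sqrt{\mu+L^2\omega^2}.\qquad\blacksquare$$

## Appendix B: Proofs of Propositions 1 and 2

*Proposition 1.* Put $\theta_j=\arccos|x_j|$. For any completion $X$, write $t=\cos\phi$ with $\phi\in[0,\pi/2]$. Decomposing along $v_0$ gives $|y_j|\le\cos(\theta_j-\phi)$. Hence
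$$\|X\|\le\cos^2\phi+\sum_j\cos^2(\theta_j-\phi)\le\frac p2+\frac12\Big|1+\sum_j\exp(2\mathrm i\theta_j)\Big| .$$
The complex number has nonnegative imaginary part, so the second inequality is an equality for some $\phi\in[0,\pi/2]$. For that $\phi$, take
$$v_0=(1,0),\qquad v_j=s_j(\cos\theta_j,\sin\theta_j),\qquad q=(\cos\phi,\sin\phi).$$
This attains the bound and has rounding $s$. Expanding the modulus gives the formula for $G$, and $G(0)=1$. The configuration $v_j=s_jq$ with $\langle v_0,q\rangle=\tau$ shows that $G(\tau s)\le1-\tau^2$. $\blacksquare$

*Proposition 2.* The set $K$ is closed, and its members satisfy $\|\xi\|\le L$ and $0\le c\le M$. For binary $s$ and $\xi\in\partial F(s)$, the intercept $c=F(s)-\langle\xi,s\rangle$ is at least $M-2L\sqrt n\ge0$, so $(\xi,c)\in K$. For binary $z$ this pair gives
$$\widetilde N(s,z)\ge F(s)+(M-c)(1-\bar z)\ge F(s).$$
Also $F(s)\ge M-L\sqrt n\ge L\sqrt k$. The minorant property then gives $\widetilde N(s,e)\le F(s)$.

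Both summands of $\widetilde N$ are gauges, and
$$\widetilde N(x,z)\le L\|x\|+2M\|z\|_1/k\le L\|x\|+4L\|z\|\le\sqrt{17}L\,\|(x,z)\|.$$
Subadditivity turns this into the Lipschitz bound. $\blacksquare$

## Appendix C: Proof of Theorem 1

After changing signs, we may assume that $s=e$. Let $\bar\rho$ be the right side of (5). It is nonnegative because $\mathcal L(a)e=0$.

*Sufficiency.* Let $\xi$ attain the minimum in (5), and put $\Pi=I-ee^\top/p$. Then $\mathcal L(\xi/2)\preceq\bar\rho\,\Pi$. For $X\in\Omega$ near $X_e$, convexity and Lemma 1(iii) give
$$F(x)-F(e)\ge-\sum_j\xi_j(1-x_j)=-\langle\mathcal L(\xi/2),X\rangle\ge-\bar\rho\langle\Pi,X\rangle\ge-\bar\rho(g+g^2).$$
Thus, for $\rho>\bar\rho$, the matrix $X_e$ and all its factors are local minimizers.

*Necessity.* By the minimax theorem, some $Z\succeq0$ of trace one satisfies
$$\bar\rho=\min_{\xi\in\partial F(e)}\langle\mathcal L(\xi/2),Z\rangle .$$
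Write $Z$ as the Gram matrix of $z_0,\dots,z_n$, and put $\theta_j=\|z_j-z_0\|$ and $\phi=\|z_0\|$. Then
$$\bar\rho=\min_{\xi\in\partial F(e)}\tfrac12\sum_j\xi_j\theta_j^2,\qquad\phi^2+\sum_j(\theta_j-\phi)^2\le\sum_{j=0}^n\|z_j\|^2=1 .$$
All columns of a factor of $X_e$ equal $v_0$. In a plane containing $v_0$, rotate $v_j$ through the angle $\epsilon\theta_j$. Testing with the unit vector at angle $\epsilon\phi$ gives $g\le\epsilon^2$.

Since $x_j=1-\frac12\epsilon^2\theta_j^2+O(\epsilon^4)$, the formula for the directional derivative of a convex function gives
$$F(x)=F(e)-\bar\rho\epsilon^2+o(\epsilon^2).$$
For $\rho<\bar\rho$, this is a descent curve for both (2) and (3). $\blacksquare$

## Appendix D: Proof of Theorem 2

(i) The lower bounds follow from (6), Euler's identity, and $\rho_{\rm ex}\ge\rho(s)$ for optimal $s$.

Suppose that $g(X)<1$, so that $t>0$, and let $s$ be a rounding of $X$. Apply Lemma 1(iv) with $\mu=F(x)/(1-g)$, and then Lemma 1(ii). This gives
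$$F(x)\ge(1-g)F(s)-\tfrac54L^2g .\tag{9}$$
Applying (9) near $X_s$ proves the upper bound on $\rho(s)$.

Now let $\rho\ge F^*+\frac54L^2$. If $g<1$, then (9) and $F(s)\ge F^*$ give $\Phi_\rho(X)\ge F^*$. If $g\ge1$, then $\Phi_\rho(X)\ge\rho\ge F^*$. This proves the upper bound on $\rho_{\rm ex}$.

(ii) By (i), $F(s)\le\rho(s)\le\rho\le F^*+\frac54L^2+\varepsilon$.

(iii) Fix $\gamma>0$ with $\frac{25}4<\gamma^2<\frac{15}2$. For even $n\ge8$, let
$$N(x)=\max\Big\{|x_1|+\frac3{2(n-1)}\sum_{j\ge2}|x_j|,\ \ \frac\gamma n|e^\top x|\Big\}.$$
We may take $L^2=1+\frac9{4(n-1)}$. The optimal value is $F^*=\frac{25}4$, attained at every $s$ with $e^\top s=0$. At such a point $F$ is differentiable, and
$$a=\tfrac12s\circ\nabla F(s)=\tfrac52\Big(1,\tfrac3{2(n-1)},\dots,\tfrac3{2(n-1)}\Big)^\top .$$
The Rayleigh quotient of $\mathcal L(a)$ at $(2,-1,0,\dots,0)^\top$ is $\frac{15}2$. Hence $\rho_{\rm ex}\ge\rho(s)\ge F^*+\frac54$.

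At the point $e$, formula (5) gives $\rho(e)=\gamma^2p/n$, which is below $\frac{15}2$ for large $n$. So $X_e$ is a local minimizer at $\rho_{\rm ex}$, with gap $\gamma^2-\frac{25}4$. Let $n\to\infty$ and then $\gamma^2\uparrow\frac{15}2$.

(iv) Suppose that $g<1$. The proof of Lemma 1(iv), started from $\|x-ty\|\le\sigma D$, gives
$$F(y)\le\frac{F(x)}{1-g}+\|A\|^2\sigma^2 .$$
Averaging $F$ over independent random signs with means $y_j$ gives
$$F^*\le F(y)+\sum_j(A^\top A)_{jj}(1-y_j^2)\le F(y)+\|A\|^2D^2 .$$
Therefore $F(x)\ge(1-g)F^*-\|A\|^2g$, and we conclude as in (i). For $A=I$, the upper and lower bounds both equal $n+1$. $\blacksquare$

## Appendix E: Proof of Theorem 3

Every $\xi\in\partial F(s)$ has the form $A^\top w$ with $w\in\partial f(As-b)$. Since $f$ is a gauge, $\langle w,As-b\rangle=F(s)$ and $|\langle w,b\rangle|\le\beta$. Thus $|\langle\xi,s\rangle-F(s)|\le\beta$. The lower bound on $\rho(s)$ follows from (6) and $\rho(s)\ge0$.

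For a unit vector $z=(z_0,z')$ and $S=\sum_ja_j$,
$$z^\top\mathcal L(a)z\le Sz_0^2+2\|a\||z_0|\|z'\|+\|a\|\|z'\|^2\le S_++2\|a\| .$$
Taking $a=\frac12s\circ\xi$ and using $\|\xi\|\le L$ proves the upper bound on $\rho(s)$.

Since $\Phi_\rho(Z_s)=f(-b)+\rho$, we have $\rho_{\rm ex}\ge F^*-\beta$. For any $X$ with rounding $s$, sublinearity gives $tF(s)\le F(ts)+(1-t)\beta$. By Lemma 1(i),
$$F(x)\ge tF^*-(1-t)\beta-L(\sigma D+D^2).\tag{10}$$
Because $1-t\le g$ and $\sigma D+D^2\le2g$, this proves the upper bound on $\rho_{\rm ex}$.

Finally, let $b=0$ and $F^*\ge2L$. We must show that $F(x)+F^*g\ge F^*$. This is clear if $g\ge1$, so assume that $D<t$. By (10),
$$\frac{F(x)+F^*g-F^*}{F^*}\ge t(1-t)+\tfrac12D^2-\tfrac12\sigma D .$$
If $t\le\frac35$, then $\sigma\le2(1-t)$, so $\frac12\sigma D\le t(1-t)$. If $t>\frac35$, then $\frac12D^2-\frac12\sigma D\ge-\frac18\sigma^2\ge-t(1-t)$. The right side is nonnegative in both cases. $\blacksquare$

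## Appendix F: Proof of Lemma 2

Replace $v_j$ by $s_jv_j$ and $F$ by $F(s\circ\cdot)$, so that $y\ge0$. For $V'\in\mathcal S$ and a unit vector $q'$, define
$$\Psi(V',q')=F\big(x(V'^\top V')\big)+\rho\sum_{j=0}^n\big(1-\langle v_j',q'\rangle^2\big).$$
We have $\Psi(V',q')\ge\Phi_\rho(V'^\top V')$, with equality exactly when $q'$ is a leading eigenvector of $V'V'^\top$. Hence $(V,q)$ is a local minimizer of $\Psi$.

Write
$$v_j=\cos\theta_j\,v_0+\sin\theta_j\,u_j,\qquad\theta_j\in[0,\pi],$$
with unit vectors $u_j\perp v_0$. Since $m\ge3$, each $u_j$ can be moved continuously, and such a move leaves $x$ unchanged.

**Step 1: the case $t=1$.** Here $q=v_0$ and $x=y\ge0$. Let $T=\{j\ge1:x_j<1\}$. If $T$ is empty, then $V$ is a factor of $X_e$, and Theorem 1 with (6) gives $\frac d2F(x)\le\rho$.

Suppose that $T$ is nonempty. Small moves of the $u_j$ leave $\Psi(\cdot,v_0)$ unchanged. The perturbed matrices $V'$ are therefore local minimizers too, and each $V'V'^\top$ has $v_0$ as a leading eigenvector. The eigenvector equation gives
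$$\sum_{j\in T}x_j\sqrt{1-x_j^2}\;u'_j=0$$
for all such moves. Moving one $u_j$ at a time shows that $x_j=0$ on $T$.

Fix $i\in T$. After a small move, we may assume that $\langle u_j,u_i\rangle\ne0$ for all $j\in T$. Replace $q$, and every $v_j$ with $j\ge1$ and $j\notin T$, by $\cos\epsilon\,v_0+\sin\epsilon\,u_i$. This changes $\Psi$ by
$$-(1-\cos^d\epsilon)F(x)-\rho\sin^2\epsilon\sum_{j\in T\setminus\{i\}}\langle u_j,u_i\rangle^2 .$$
Local minimality forces $F(x)=0$ and $T=\{i\}$, so $g=1$. Thus $\frac d2F(x)\le\rho(1-g)$ whenever $t=1$.

**Step 2: planarity when $t<1$.** Write $q=\cos\phi\,v_0+\sin\phi\,u$, with $\phi\in(0,\pi/2]$ and a unit vector $u\perp v_0$. Then
$$y_j=t\cos\theta_j+\sigma\sin\theta_j\langle u_j,u\rangle\ge0 .$$
If $\sin\theta_j>0$ and $u_j\ne u$, a small move of $u_j$ strictly increases $y_j^2$, which is impossible. We may therefore take all $u_j=u$. With $\delta_j=\theta_j-\phi$, the pair $(\theta,\phi)$ locally minimizes
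$$\psi(\theta,\phi)=F(\cos\theta)+\rho\sin^2\phi+\rho\sum_j\sin^2\delta_j .$$
If $t=0$, then $\psi=F(x)+\rho+\rho\|x\|^2$. Shrinking $x\ne0$ strictly decreases this value. Hence $0<t<1$.

**Step 3: first and second variations.** By Fermat's rule and the chain rule for a finite convex function composed with a smooth map [14, Thms. 10.1 and 10.6], some $\xi\in\partial F(x)$ satisfies
$$\xi_j\sin\theta_j=\rho\sin2\delta_j\qquad\text{for all }j.$$
Since $\sin2\phi\ne0$, this forces $\theta_j\in(0,\pi)$. Put $c=\cot\phi>0$, $c_j=\cot\theta_j$, and $h_j=\sin^2\delta_j$. Then
$$\sin\delta_j=\sigma\sin\theta_j\,(c-c_j),\qquad y_j=\cos\delta_j=\sigma\sin\theta_j\,(1+cc_j).\tag{11}$$
In particular, $1+cc_j\ge0$ and
$$\|\xi\|^2=4\rho^2\sigma^2\sum_jh_j(1+cc_j)^2 .\tag{12}$$

For $\tau$ near $0$, follow the curve
$$\cos\theta_j(\tau)=\exp(\tau)\cos\theta_j,\qquad\cos\phi(\tau)=\exp(\tau)\cos\phi .$$
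Along it, $\delta_j'=c-c_j$, $c'=c(1+c^2)$, and $c_j'=c_j(1+c_j^2)$. With $R(z):=4+(c+z)^2$, the identities (11) give
$$h_j'=2h_j(1+cc_j),\qquad h_j''-2h_j'=2h_j\,cc_j\,R(c_j).$$
Along the same curve,
$$\psi=\exp(d\tau)F(x)+\rho\big(1-\exp(2\tau)t^2\big)+\rho\sum_jh_j(\tau).$$
The condition $\psi'(0)=0$ becomes
$$\frac d2F(x)=\rho t^2-\rho\sum_jh_j(1+cc_j)=\rho(1-g)-\rho\sum_jh_j\,cc_j .\tag{13}$$
The condition $\psi''(0)-2\psi'(0)\ge0$, together with $d(d-2)F(x)\le0$, gives
$$\sum_jh_j\,cc_j\,R(c_j)\ge0 .\tag{14}$$
If $g\le1$, then Lemma 1(ii) gives $c_j\ge0$ for all $j$. In that case (13) proves the last assertion of the lemma.

**Step 4: controlling the negative $c_j$.** By (13), $h_j(1+cc_j)\le t^2$ for each $j$. Using (11) and $t=c\sigma$, this reads
$$(c_j-c)^2(1+cc_j)\le c^2(1+c_j^2).$$
If $c_j>3c$, then $(c_j-c)^2>cc_j>c^2$, which contradicts this inequality. So every $c_j$ lies in $[-1/c,3c]$.

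Let $R_0=\min_{z\ge-1/c}R(z)$. We claim that
$$cz\Big(\frac{R(z)}{R_0}-1\Big)\le5t^2\sigma^2(1+cz)^2\qquad\text{for }z\in[-1/c,3c].\tag{15}$$
For $z\le0$, the left side is nonpositive. For $z>0$, note that $t^2\sigma^2=c^2/(1+c^2)^2$ and consider two cases.

- If $c\le1$, then $R_0=4$ and $c^2\le4t^2\sigma^2$. The left side of (15) is $cz(c+z)^2/4\le4c^2\cdot cz\le c^2(1+cz)^2$, which suffices.
- If $c\ge1$, then $R_0=(c+1/c)^2=1/(t^2\sigma^2)$. Also $R(z)-R_0=(z+1/c)(2c+z-1/c)\le5(1+cz)$, which suffices.

Combining (14), (15) and (12), we obtain
$$-\sum_jh_j\,cc_j\le\sum_jh_j\,cc_j\Big(\frac{R(c_j)}{R_0}-1\Big)\le\frac{5t^2\|\xi\|^2}{4\rho^2}.$$
Substitution into (13) proves (7). $\blacksquare$

## Appendix G: Proofs of Theorem 4, Proposition 3 and Corollary 1

*Theorem 4.* It suffices to treat (3), since (2) reduces to the case $m=p\ge3$. Lemma 2 applies and gives $t>0$.

(i) Here $\|\xi\|^2\le4L^2F(x)$. Since $\rho\ge5L^2$, inequality (7) gives $F(x)\le\rho(1-g)+F(x)$, so $g\le1$. The last assertion of Lemma 2 then gives $F(x)\le\rho(1-g)$. Parts (ii) and (iv) of Lemma 1 yield $F(s)\le\rho+L^2$.

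For sharpness, take $F(x)=\|x\|^2$, $n\ge6$, and $\rho>n-1$. Proposition 1 gives $G(\tau s)=1-\frac n{n-1}\tau^2+O(\tau^4)$. The optimal value of (2) is therefore below $\rho$, so a global minimizer has $x\ne0$. Its rounding has value $n$. Let $\rho\downarrow n-1$.

(ii) If $g\le1$, then $N(x)\le2\rho(1-g)$. Apply Lemma 1(iv) with $\mu=4\rho^2(1-g)$, and use $\omega^2\le2g$:
$$N(s)^2\le4\rho^2(1-g)+2L^2g\le4\rho^2 .$$
If $g>1$, then $D>t$. Inequality (7) with $\|\xi\|\le L\le\rho/2$ gives
$$\tfrac12N(x)+\rho(D^2-t^2)\le\tfrac5{16}\rho t^2 .$$
Hence $N(x)\le\frac58\rho t^2$ and $D^2\le\frac{21}{16}t^2$. By Lemma 1(i),
$$N(s)\le\frac{N(x)+L(\sigma D+D^2)}t\le\tfrac58\rho+\tfrac{21}{16}\rho<2\rho.\qquad\blacksquare$$

*Proposition 3.* Let $X$ be a local minimizer with $x=0$, and factor it with $m=p$. All $v_j$ with $j\ge1$ are orthogonal to $v_0$, so $q$ can be chosen orthogonal to $v_0$. The planarity argument in Step 2 of Appendix F gives $v_j=\pm q$. Hence $X=Z_s$ for some $s$.

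We have $\Phi_\rho(Z_s)=\rho$. The leading eigenvalue $n$ of $Z_s$ is simple, so every nearby $X$ has rounding $s$ or $-s$. If such an $X$ satisfies $\Phi_\rho(X)<\rho$, then $F(x)<\rho(1-g)$, and hence $g<1$. Parts (ii) and (iv) of Lemma 1 then give $\min\{F(s),F(-s)\}\le\rho+L^2$. This proves the sufficient condition.

Conversely, keep $v_j=s_jq$ and tilt $v_0$ so that $\langle v_0,q\rangle=\pm\tau$. The objective is then at most $\rho+\tau^2(F(\pm s)-\rho)$, which proves the last claim. $\blacksquare$

*Corollary 1.* (i) Theorem 2 gives $\rho>\rho_{\rm ex}$. For optimal $s$ and $0<\tau\le1$,
$$F(\tau s)+\rho G(\tau s)\le\rho-\tau^2(\rho-F^*)<\rho=F(0)+\rho G(0).$$
So $0$ is not a local minimizer of (4). By Proposition 1, any other local minimizer $x$ has a completion that locally minimizes (2) and has rounding $\operatorname{sign}x$. Apply Theorem 4(i).

(ii) Normalize $F$ as in Proposition 2, and apply (i) to $\widetilde N^2$. For $s=\operatorname{sign}x$, this gives $F(s)^2\le(F^*)^2+102L^2$. The claim follows because $F(s)+F^*\ge2L\sqrt k$. $\blacksquare$

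## Appendix H: Proofs for Section VI

*Corollary 2.* A standard Gaussian $r\times n$ matrix has norm at most $\sqrt r+\sqrt n+u$ with probability at least $1-e^{-u^2/2}$ [15]. Applying this to $A$ and $b$, we may take $L=\sqrt r\|A\|=O(n)$ and $\beta=\|b\|_1=O(n)$ with the stated probability. Hence $F^*\le\beta+L\sqrt n=O(n^{3/2})$.

For fixed $s$, the vector $(As-b)/\sqrt p$ is standard Gaussian. Bounding its density by $(2\pi)^{-r/2}$ gives
$$\Pr\big(F(s)\le\epsilon r\sqrt p\big)\le(2\pi)^{-r/2}\frac{(2\epsilon r)^r}{r!}\le(3\epsilon)^r .$$
For small $\epsilon=\epsilon(\alpha)$, a union bound over all $s$ gives $F^*\ge\epsilon r\sqrt p$ with probability $1-e^{-\Omega(n)}$. Theorem 3 now yields both estimates. Comparing $X_s$ with $Z_s$ gives $L_f\ge(F^*-\beta)/\sqrt{2n}$, which is of order $n$. $\blacksquare$

*Proposition 4.* The function $F$ is convex, so Theorem 1 gives $\rho(s)=\lambda_1(\kappa\mathcal L(e)+E)$. Here $E=\mathcal L(s\circ Js)$ and $\|E\|\le2W$. The matrix $\kappa\mathcal L(e)$ has a unit leading eigenvector $z$ proportional to $(n,-1,\dots,-1)^\top$, with spectral gap $n\kappa$. Also $z^\top(\kappa\mathcal L(e)+E)z=\frac pnF(s)$.

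Consider a unit vector whose component orthogonal to $z$ has length $\eta$. Its Rayleigh quotient exceeds that of $z$ by at most $2\|E\|\eta-(n\kappa-2\|E\|)\eta^2$. Maximizing over $\eta$ gives
$$0\le\rho(s)-\tfrac pnF(s)\le\frac{4W^2}{n\kappa-4W}\le1 .$$
Distinct binary values of $F$ differ by at least $1$, and $p/n>1$. The ordering follows. $\blacksquare$

*Proposition 5.* Within a block, $w\perp e$ and $\|w\|^2=38$. A sign vector with $e^\top s\neq0$ has value at least $4$. One with $e^\top s=0$ has value $4$ or $144$. Hence $F^*=n$, attained at the vector $s^*$ that repeats $(1,1,-1,-1)$. We have $Qe=4e$, and each block of $s^*\circ Qs^*$ equals $(8,-6,-4,6)$.

(i) In the first model, rescale so that $\pi'(1)=-2$. Moving the first coordinate of $s^*$ inward shows that local minimality of $s^*$ requires $\rho\ge8$. Since $\nabla F(e)=8e$, the point $e$ is a strict local minimizer for all $\rho>4$.

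In the second model, take $z=(3,0,0,4,0,\dots,0)^\top$ and
$$v_0=(1,0),\qquad v_j=\Big(s_j^*\sqrt{1-\epsilon^2z_j^2},\ \epsilon z_j\Big).$$
Then $g\le25\epsilon^2$, and the loss changes by
$$\epsilon^2\Big(z^\top Qz-\sum_js_j^*(Qs^*)_jz_j^2\Big)+O(\epsilon^4)=(49-168)\epsilon^2+O(\epsilon^4).$$
So local minimality of $X_{s^*}$ requires $\rho\ge119/25>4$.

Let $H$ be $Q-4I$ padded with a zero row and column of index $0$. Since $He=0$ and $H\succeq-4I$, we have $H\succeq-4\Pi$, with $\Pi$ as in Appendix C. For $X$ near $X_e$, Lemma 1(iii) gives
$$\sum_{i,j=1}^nQ_{ij}X_{ij}-F(e)=\langle H,X\rangle\ge-4(g+g^2).$$
Hence $X_e$ is a strict local minimizer for all $\rho>4$.

(ii) This follows from parts (i) and (iv) of Theorem 2. $\blacksquare$
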